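# Decomposition of Probabilities of Causation with Any Number of Non-Monotone Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-specific probabilities of necessity and sufficiency (PNS) divide the probability that a treatment causes an event among the causal paths. Kawakami and Tian (2025b) identified them for two mediators, assuming that the outcome preserves the ranks of subjects and that the first mediator is strictly monotone in its noise. We prove that the second assumption is redundant. We then define the path-specific PNS along every path of an arbitrary acyclic graph and identify all of them, with no monotonicity of any mediator and with a support condition in place of cross-world independence. The formula composes distribution and quantile functions from ordinary experiments, and observational data suffice when there is no unmeasured confounding. We also bound the error of the formula when rank preservation fails, and determine the worst-case loss for discrete outcomes with two mediators.

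## 1 Introduction

Probabilities of causation (PoC) measure how often a treatment is necessary or sufficient for an event (Pearl, 1999; Tian and Pearl, 2000; Kawakami et al., 2024). Causal mediation analysis asks along which paths the treatment acts (Robins and Greenland, 1992; Pearl, 2001). Rubinstein et al. (2024) and Kawakami and Tian (2025a) combined the two for one mediator. Recently, Kawakami and Tian (2025b), hereafter KT, divided the PNS among the four paths from a treatment $X$ to an outcome $Y$ in a model with two ordered mediators $M$ and $N$.

The hard step is to separate $X\to M\to Y$ from $X\to M\to N\to Y$. Here $M$ must respond to one treatment value on its way to $Y$ and to another on its way to $N$. It is a *recanting witness*, which in general prevents identification even from experiments (Avin et al., 2005). Earlier work restricts the coupling of the potential values of the witness, or excludes additive interactions (Daniel et al., 2015; Tchetgen Tchetgen and VanderWeele, 2014). Other work assumes mechanisms that are invertible in their noise (Nasr-Esfahany et al., 2023), or derives bounds (Levis and Bonvini, 2026; for one mediator, Yan et al., 2026). KT fix the coupling by requiring $M$ to be strictly monotone in its noise, in addition to rank preservation of the outcome. They leave open arbitrary graphs and the failure of monotonicity. We address three questions:

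> **(Q1).** *Is monotonicity of the mediator needed?*
>
> **(Q2).** *Can the PNS be decomposed and identified along all paths of an arbitrary graph?*
>
> **(Q3).** *What remains when the outcome is not rank preserving, or not continuous?*

The answer to (Q1) is no: the other assumptions of KT already identify all four components (Corollary 4.1). The answer to (Q2) is yes (Theorem 4.2), and the joint distribution of all nested counterfactuals is identified as well (Theorem 4.1). These results allow evidence about the mediators, and they allow hidden confounding when experiments are available. Theorems 4.3 and 4.4 address (Q3).

Our main observation is that rank preservation is a statement about null sets. It therefore survives when a mediator with full support is replaced by a random draw. This yields a rank-scale analogue of the no-interaction condition of Robins (2003), which we derive and do not need to assume separately. Recovering joint distributions from ranks goes back to Heckman et al. (1997); see also Kawakami and Tian (2026). The composition of quantile transforms and the treatment of atoms are borrowed from the changes-in-changes method of Athey and Imbens (2006). Huber et al. (2022) applied that method to mediation using a pre-treatment outcome, which we do not require.

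## 2 Backgrounds and Notations

Let $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. The cumulative distribution function (CDF) of $W$ is $F(w)=\mathbb P(W<w)$, $w\in[-\infty,\infty]$, and $F(W)$ is the *rank* of $W$. If $F$ is continuous, $F^{-1}(\rho)$ denotes any $w$ with $F(w)=\rho$. Two laws are *equivalent* if they have the same null sets, and $W\approx W'$ means that $W$ and $W'$ have equivalent laws. Define
$$d(W,W')=\sup_{v,w}\min\{\mathbb P(W<v,\,W'\ge w),\ \mathbb P(W\ge v,\,W'<w)\}.$$
We call $W$ and $W'$ *comonotone* if $d(W,W')=0$. Any two events $\{W<v\}$ and $\{W'<w\}$ are then nested up to a null set. For atomless variables this means that the ranks agree almost surely.

**Structural causal models (SCM).** We use the standard semantics (Pearl, 2009) and the following SCM $\mathcal M_K$:
$$Y:=f_Y(X,M^1,\dots,M^K,C,U_Y),\qquad M^k:=f_k(X,M^1,\dots,M^{k-1},C,U_k),$$
with $X:=f_X(C,U_X)$ and $C:=f_C(U_C)$. The outcome is real, and the other variables take values in standard Borel spaces. The functions are measurable and may ignore any of their arguments. Every acyclic graph is thus covered by listing the mediators in topological order.

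We fix $C=c$, condition on it throughout, and omit it from the notation. Let $U=(U_1,\dots,U_K,U_Y)$, and let $U_{-k}$ be $U$ without $U_k$. The exogenous variables may be dependent. We call the model *unconfounded* if $U_X,U_1,\dots,U_K,U_Y$ are independent.

**Probabilities of causation.** Fix treatment values $x',x$ and a threshold $y$. The total PNS is
$$\text{T-PNS}(y;x',x,\mathcal E)=\mathbb P(Y_{x'}<y\le Y_x\mid\mathcal E).$$
The evidence is either absent ($\mathcal E=\emptyset$) or has the form $\mathcal E=(X=x^e,\,(M^1,\dots,M^K,Y)\in B)$, where $B$ has positive probability given $X=x^e$. In the latter case we suppose that $\mathbb P(X=x^e)>0$ or that $X$ is independent of $U$. Almost sure identities between potential outcomes then remain valid given $\mathcal E$.

**Identification with two mediators.** KT take $K=2$, $(M^1,M^2)=(M,N)$, and evidence on $X$ and $Y$ only. They apply a formula of Daniel et al. (2015) that rests on cross-world independence, so we take their setting to be the unconfounded model, as in their causal graph. Their conditions are:

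- **(KT1)** The conditional densities of the treatment and the mediators are positive (part of their Assumption 2.1).
- **(KT2)** The mechanism of $M$ is strictly monotone in its noise (their Assumption 4.1).
- **(KT3)** The counterfactuals $Y_{a,M_b,N_{a',M_{b'}}}$ have densities with a common support (their Assumption 4.2).
- **(KT4)** These counterfactuals are all monotone in $U$, in the same direction, for one total order on the domain of $U$ (their Assumption 4.3).

Their Theorem 4.2 expresses the four path-specific PNS through the CDFs $\theta(y;a,b,a',b')$ of these counterfactuals. For $b=b'$ the CDF is identified by Daniel et al. (2015). The two paths through $M$ also involve $\theta(y;x',x,x',x')$, which KT obtain from (KT2) by matching the quantiles of $M_x$ and $M_{x'}$.

## 3 Path-Specific PNS with $K$ Mediators

A subset $p=\{i_1<\dots<i_j\}$ of $[K]$ stands for the path $X\to M^{i_1}\to\dots\to M^{i_j}\to Y$. A *level-$k$ assignment* maps each subset of $[k]$ to the treatment value, $x'$ or $x$, that is sent along it. A level-0 assignment is a single value. For $k\ge1$, we write a level-$k$ assignment $w$ as a pair $(s,t)$ of level-$(k-1)$ assignments, where $s(p)=w(p)$ and $t(p)=w(p\cup\{k\})$. Define
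$$V_a=a\quad(a\in\{x',x\}),\qquad V_{(s,t)}=\big(V_s,\ f_k(V_t,U_k)\big).$$

For a level-$k$ assignment $s$, let $Y_s$ be the outcome when $(X,M^1,\dots,M^k)$ is set to $V_s$ and the later mediators respond naturally. Then $Y_{(t,t)}=Y_t$. For two mediators, $Y_{(a,b)}=Y_{a,M_b}$ and $Y_{((a,b),(a',b'))}=Y_{a,M_b,N_{a',M_{b'}}}$.

We attach to each $p\subseteq[k]$ two level-$k$ assignments $\ell_p^k$ and $r_p^k$, which describe the system just before and just after $p$ is switched from $x'$ to $x$. Start with $\ell^0_\emptyset=x'$ and $r^0_\emptyset=x$. For each $p\subseteq[k-1]$, write $\ell=\ell_p^{k-1}$ and $r=r_p^{k-1}$, and choose one of two orders:
$$\text{(I)}\quad(\ell,\ell)\xrightarrow{\ p\ }(r,\ell)\xrightarrow{\ p\cup\{k\}\ }(r,r),\qquad\qquad\text{(II)}\quad(\ell,\ell)\xrightarrow{\ p\cup\{k\}\ }(\ell,r)\xrightarrow{\ p\ }(r,r).$$
The arrow labelled $q$ runs from $\ell_q^k$ to $r_q^k$. All results hold for every choice of orders. For $p\subseteq[K]$, we abbreviate $\ell^k_{p\cap[k]}$ and $r^k_{p\cap[k]}$ to $\ell_p^k$ and $r_p^k$.

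**Definition 3.1 (Path-specific PNS).** For $p\subseteq[K]$, let
$$E_p=\bigcap_{k=0}^K\big\{Y_{\ell_p^k}<y\le Y_{r_p^k}\big\},\qquad \mathrm{PNS}^p(y;x',x,\mathcal E)=\mathbb P(E_p\mid\mathcal E).$$

The condition for $k=0$ is the event in T-PNS. Each later condition records whether the switch that carries the outcome across $y$ passes through $M^k$.

**Proposition 3.1.** *For $0\le k\le K$ and $q\subseteq[k]$, the sum of $\mathrm{PNS}^p$ over all $p$ with $p\cap[k]=q$ is the path-specific PNS of $q$ defined from the first $k$ mediators alone. In particular, $\sum_p\mathrm{PNS}^p=\text{T-PNS}$.*

**Proposition 3.2.** *The assignments $\ell_p^K$ and $r_p^K$ differ only at $p$. If $p$ is not a directed path of the causal graph, then $\mathrm{PNS}^p=0$.*

**Remark.** Choosing order (I) when $k=2$ and $p=\{1\}$, and order (II) otherwise, recovers the definitions of KT for two mediators and those in their appendix for three.

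## 4 Identification of Path-Specific PNS with $K$ Mediators

**Identification assumptions.** Fix a probability law $\mu_k$ on the domain of each $M^k$. Let $Z_k\sim\mu_k$ be independent of each other and of the exogenous variables. For a level-$k$ assignment $s$ and $A\subseteq\{k+1,\dots,K\}$, define $Y_s^A$ like $Y_s$, except that $M^j$ is set to $Z_j$ for every $j\in A$.

At level 0, $Y_a^A$ is the outcome of an ordinary experiment that sets $X=a$ and randomizes the mediators in $A$. We denote its CDF by $F_a^A$ and put $F_a=F_a^\emptyset$.

**Assumption 4.1 (Overlap).** For every $k\in[K]$ and every level-$(k-1)$ assignment $t$,
$$\big(U_{-k},\,f_k(V_t,U_k)\big)\approx(U_{-k},\,Z_k).$$

By Fubini's theorem, this holds if $f_k(v,U_k)\approx Z_k$ for all $k,v$ and the law of $U$ is equivalent to the product of its marginals. It therefore follows from (KT1) in the unconfounded model. It also holds for additive Gaussian errors with any nonsingular covariance matrix.

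**Assumption 4.2 (No atoms).** $Y_{x'}$ and $Y_x$ are atomless.

**Assumption 4.3 (Rank preservation along each path).** For every $p\subseteq[K]$, $Y_{\ell_p^K}$ and $Y_{r_p^K}$ are comonotone.

Assumption 4.2 follows from (KT3). Assumption 4.3 follows from (KT4), because the lower sets of a total order are nested. Alternatively, we can use a condition that mentions no nested counterfactual.

**Assumption 4.3′ (Rank preservation in experiments).** For every $A\subseteq[K]$, $Y_{x'}^A$ and $Y_x^A$ are comonotone.

The next lemma connects nested counterfactuals with experiments.

**Lemma 4.1.** *Under Assumption 4.1, for all level-$(k-1)$ assignments $s,t$ and all $A\subseteq\{k+1,\dots,K\}$,*
$$\big(Y^A_{(s,t)},\,Y_t^A\big)\approx\big(Y_s^{A\cup\{k\}},\,Y_t^{A\cup\{k\}}\big).$$

**Proposition 4.1.** *Under Assumptions 4.1 and 4.2, the following are equivalent: Assumption 4.3; Assumption 4.3′; pairwise comonotonicity of all $Y_s$.*

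**Identification of nested counterfactuals.** If one pair in Lemma 4.1 lies on an increasing curve, then the other lies on the same curve. The right-hand pair has a lower level, so we can compute the curve by recursion. Define
$$\theta_a^A=F_a^A,\qquad \theta^A_{(s,t)}=\theta_t^A\circ\big(\theta_t^{A\cup\{k\}}\big)^{-1}\circ\theta_s^{A\cup\{k\}}\tag{1}$$
for $s,t,A$ as in Lemma 4.1, and put $\theta_s=\theta_s^\emptyset$. Under Assumptions 4.1 and 4.2, these are continuous CDFs and do not depend on the choice of inverse (Lemma A.2).

**Theorem 4.1.** *Under SCM $\mathcal M_K$ and Assumptions 4.1–4.3, $\theta_s^A$ is the CDF of $Y_s^A$ for all $s$ and $A$. With $R=F_{x'}(Y_{x'})$, for every $s$ and $y$,*
$$\{Y_s<y\}=\{R<\theta_s(y)\}\quad\text{almost surely}.$$
*Hence $\mathbb P(Y_s<y_s\text{ for all }s)=\min_s\theta_s(y_s)$ for any thresholds $(y_s)$.*

The inputs to (1) are the interventional CDFs $F_a^A$. In the unconfounded model they follow from the observational distribution by truncated factorization (Pearl, 2009):
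$$F_a^A(y)=\int\mathbb P(Y<y\mid X=a,m^1,\dots,m^K)\prod_{j\in A}\mu_j(dm^j)\prod_{j\notin A}\mathbb P(dm^j\mid X=a,m^1,\dots,m^{j-1}).\tag{2}$$
Under confounding, they may come from experiments or from any valid identification argument.

**Identification of path-specific PNS.** Let
$$\underline\theta_p=\max_{0\le k\le K}\theta_{r_p^k}(y),\qquad\overline\theta_p=\min_{0\le k\le K}\theta_{\ell_p^k}(y).$$

**Theorem 4.2 (Identification of path-specific PNS).** *Under SCM $\mathcal M_K$ and Assumptions 4.1–4.3, for every $p\subseteq[K]$,*
$$\mathrm{PNS}^p(y;x',x,\emptyset)=\max\{\overline\theta_p-\underline\theta_p,\,0\}.\tag{3}$$
*For evidence $\mathcal E$, suppose that $Y_{x^e}$ is atomless and comonotone with $Y_{x'}$, which is automatic if $x^e\in\{x',x\}$. Then*
$$\mathrm{PNS}^p(y;x',x,\mathcal E)=\mathbb P\big(\underline\theta_p\le F_{x^e}(Y)<\overline\theta_p\ \big|\ \mathcal E\big).\tag{4}$$
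*In particular:*

*(A) If $X$ is independent of $U$, $\mathcal E=(X=x^e,\ y^l\le Y<y^u)$, and $\delta=F_{x^e}(y^u)-F_{x^e}(y^l)>0$, then*
$$\mathrm{PNS}^p=\frac1\delta\max\Big\{\min\{\overline\theta_p,F_{x^e}(y^u)\}-\max\{\underline\theta_p,F_{x^e}(y^l)\},\ 0\Big\}.$$

*(B) Given $X=x^e$ and $Y=y^e$, we have $\mathrm{PNS}^p=\mathbb I\big(\underline\theta_p\le F_{x^e}(y^e)<\overline\theta_p\big)$ for almost every $y^e$ under the conditional law of $Y$.*

For $K=2$, part (A) is the formula of KT. Part (B) corresponds to their parts (1B) and (2B), where the inequalities are printed in the reverse direction. We obtain the answer to (Q1).

**Corollary 4.1.** *In the unconfounded model with two mediators, (KT1), (KT3) and (KT4) identify all four path-specific PNS from observational data, without (KT2). For any law $\mu_2$ with a positive density, put*
$$H_b(y)=\iint\mathbb P(Y<y\mid X=x',M=m,N=n)\,\mathbb P(dm\mid X=b)\,\mu_2(dn).$$
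*Then*
$$\theta(y;x',x,x',x')=F_{x'}\big(H_{x'}^{-1}(H_x(y))\big).\tag{5}$$

Under hidden confounding, the $2^K$ experimental designs in (1) can often be replaced by $K+1$.

**Corollary 4.2.** *Suppose that Assumptions 4.1–4.3 hold and that the law of $U$ is equivalent to the product of its marginals. Then every $\theta_s$ is identified from the interventions on $(X,M^1,\dots,M^k)$, $k=0,\dots,K$.*

**Remark.** Appendix B extends these results to outcomes in a totally ordered set, which KT allow.

**Remark.** Rank preservation is a strong assumption, but it can be refuted. By Assumption 4.3′ with $A=[K]$, one quantile transform must carry $Y_{x',m^1,\dots,m^K}$ to $Y_{x,m^1,\dots,m^K}$ for almost all mediator values. This fails, for example, when $Y:=XM+U_Y$.

KT also state a variant of (KT4) that compares two counterfactuals only at a common threshold. We do not use it, because it does not imply comonotonicity: consider $W$ and $W+|W'|$ for independent normal $W,W'$.

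**Violations of rank preservation.** We measure the violation by
$$\varepsilon=\max_{A\subseteq[K]}d\big(Y_{x'}^A,Y_x^A\big).$$
Let $P_{k,t}$ and $Q_k$ be the laws on the left and right of Assumption 4.1, and let $L_{k,t}=dP_{k,t}/dQ_k$. Define
$$\tau(\lambda)=\max_{k,t}\max\{P_{k,t}(L_{k,t}>\lambda),\ Q_k(L_{k,t}<1/\lambda)\},\qquad\omega(u)=\inf_{\lambda\ge1}\{\lambda u+\tau(\lambda)\}.$$
Since $\tau(\lambda)\to0$ as $\lambda\to\infty$, the nondecreasing function $\omega$ satisfies $\omega(0)=0$ and $\omega(u)\to0$ as $u\downarrow0$. Let $\psi(u)=u+4\omega(u)$, and let $\psi^K$ be its $K$-fold iterate.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2 alone, the two sides of (3) differ by at most*
$$2(K+2)\,\psi^K(\varepsilon).$$
*If $x^e\in\{x',x\}$ and $\mathbb P(\mathcal E)>0$, the two sides of (4) differ by at most this amount divided by $\mathbb P(\mathcal E)$. For fixed $\omega$, the bound tends to $0$ with $\varepsilon$. If $1/\Lambda\le L_{k,t}\le\Lambda$ for all $k,t$, then $\psi^K(\varepsilon)\le(1+4\Lambda)^K\varepsilon$.*

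**Outcomes with atoms.** Assumption 4.2 cannot be removed. For two mediators, its worst-case cost is exactly one atom.

**Theorem 4.4.** *Let $K=2$ and $\mathcal E=\emptyset$, and use the orders of KT. Suppose that the model is unconfounded, that (KT1) holds, and that the five counterfactuals in Definition 3.1 are pairwise comonotone. Suppose that no atom of $Y_{x'}$ has mass greater than $\alpha$.*

*(1) With $v=\sup\{w:H_{x'}(w)\le H_x(y)\}$,*
$$\mathbb P(Y<v\mid X=x')\le\theta(y;x',x,x',x')\le\mathbb P(Y\le v\mid X=x').$$
*The PNS of the two paths that avoid $M$ are identified. Each of the other two lies in an identified interval of length at most $\alpha$.*

*(2) For every $\alpha\in(0,1]$, there are pairs of such models with identical observational and interventional distributions whose values of $\mathrm{PNS}^{\{1\}}$ differ by an amount arbitrarily close to $\alpha$.*

## 5 Examples

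**Setting.** We modify the linear model used in the experiments of KT by giving the first mediator a random sign. Let $X\in\{0,1\}$ be randomized, and let
$$M:=S_X\,e^{X+U_1},\qquad N:=X+\log|M|+U_2,\qquad Y:=X+\log|M|+N+U_Y.$$
Here $U_1,U_2,U_Y$ are standard normal, and $S_0,S_1$ are signs with $\mathbb P(S_0=-1)=\mathbb P(S_1=1)=1-\eta$, where $0<\eta<1/2$. All five are independent, and the signs are part of the noise of $M$.

Conditions (KT1), (KT3) and (KT4) hold. Condition (KT2) fails for every ordering of the domain of $M$, since $M_1$ is not a function of $M_0$. We take $x'=0$, $x=1$, $y=0$ and $\mathcal E=\emptyset$.

**Results.** We have $Y_{a,M_b,N_{a',M_{b'}}}=a+b+a'+b'+2U_1+U_2+U_Y$. The true value of $\theta(0;0,1,0,0)$ is therefore $\Phi(-1/\sqrt6)$, where $\Phi$ is the standard normal CDF. With $\mu_2$ standard normal, $H_b(y)=\Phi((y-b)/\sqrt3)$, and (5) returns this value.

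Matching quantiles as under (KT2) gives a different answer. As $\eta\to0$, it pairs $M_1=e^{1+w}$ with $M_0=-e^{-w}$, and its value tends to $\Phi(-1/\sqrt2)$.

| Path | Truth and Theorem 4.2 | Imposing (KT2), $\eta\to0$ |
|---|---|---|
| $X\to Y$ | 0.059 | 0.059 |
| $X\to N\to Y$ | 0.097 | 0.097 |
| $X\to M\to N\to Y$ | 0.134 | 0.033 |
| $X\to M\to Y$ | 0.158 | 0.260 |

**Nonlinear paths.** In this example each path shifts the outcome by a constant. Our assumptions allow each path to apply its own nonlinear transformation.

**Proposition 5.1.** *Let $T_p$, $p\subseteq[K]$, be any increasing homeomorphisms of $\mathbb R$. There is an unconfounded SCM satisfying Assumptions 4.1–4.3 in which $Y_{r_p^K}=T_p\big(Y_{\ell_p^K}\big)$ for every $p$.*

## 6 Conclusion

Rank preservation and overlap identify the decomposition of the PNS along every path of an acyclic graph, provided that the outcome is continuous and the interventional distributions are available. A recanting witness requires no further assumption. We do not claim that the bound in Theorem 4.3 is sharp, and it grows quickly with $K$. Sharp bounds without rank preservation, and finite-sample inference for (1), remain to be studied.

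## Appendix A: Proofs

**Proof of Proposition 3.1.** For $q\subseteq[k]$, let $E_q^k$ be the intersection in Definition 3.1 stopped at level $k$. Fix $q\subseteq[k-1]$ with assignments $\ell,r$. Let $h$ be the middle assignment in the order chosen for $q$.

Since $Y_{(\ell,\ell)}=Y_\ell$ and $Y_{(r,r)}=Y_r$, the events $E_q^k$ and $E^k_{q\cup\{k\}}$ are, in some order,
$$E_q^{k-1}\cap\{y\le Y_h\}\quad\text{and}\quad E_q^{k-1}\cap\{Y_h<y\}.$$
They partition $E_q^{k-1}$, and iteration proves the claim. ∎

**Proof of Proposition 3.2.** If $\ell$ and $r$ differ only at $p$, then the ends of each arrow in (I) and (II) differ only at its label. The first claim follows by induction.

For an assignment $w$, the treatment coordinate of $V_w$ is $w(\emptyset)$. Its $M^j$ coordinate is $f_j(V_t,U_j)$, where $t(q)=w(q\cup\{j\})$ for $q\subseteq[j-1]$. The function $f_j$ reads only the parents of $M^j$. By induction on $j$, this coordinate depends on $w$ only through its values on the directed paths from $X$ to $M^j$.

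The same argument for $f_Y$ shows that $Y_w$ depends on $w$ only through the directed paths from $X$ to $Y$. If $p$ is not such a path, then $Y_{\ell_p^K}=Y_{r_p^K}$ and $E_p$ is empty. ∎

**Proof of Lemma 4.1.** Let $\Xi=(U_{-k},Z_{k+1},\dots,Z_K)$. Both $V_s$ and $V_t$ are functions of $\Xi$. Let $\Psi(\Xi,m)$ be the pair of outcomes obtained by setting $(X,M^1,\dots,M^k)$ to $(V_s,m)$ and to $(V_t,m)$, with $M^j$ set to $Z_j$ for $j\in A$. Then
$$\big(Y^A_{(s,t)},Y_t^A\big)=\Psi\big(\Xi,f_k(V_t,U_k)\big),\qquad\big(Y_s^{A\cup\{k\}},Y_t^{A\cup\{k\}}\big)=\Psi(\Xi,Z_k).$$
The variables $Z_{k+1},\dots,Z_K$ are independent of $(U,Z_k)$. Hence the law of $(\Xi,f_k(V_t,U_k))$ has the positive density $L_{k,t}$ with respect to the law of $(\Xi,Z_k)$. Their images under $\Psi$ are therefore equivalent. ∎

We also need a quantitative form. Let $P$ and $Q$ be the laws of the left and right pairs, and let $D\subseteq\mathbb R^2$ be a Borel set. Splitting $\Psi^{-1}(D)$ according to whether $L_{k,t}\le\lambda$ gives $P(D)\le\lambda Q(D)+\tau(\lambda)$. Splitting it according to whether $L_{k,t}\ge1/\lambda$ gives the same inequality with $P$ and $Q$ exchanged. Thus
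$$P(D)\le\omega(Q(D)),\qquad Q(D)\le\omega(P(D)).\tag{6}$$
Since $\omega$ is nondecreasing, the value of $d$ for either pair is at most $\omega$ of its value for the other.

**Lemma A.1.** *If $W,W'$ are atomless with ranks $R,R'$, then*
$$d(W,W')=\tfrac12\sup_\rho\mathbb P\big(\{R<\rho\}\,\triangle\,\{R'<\rho\}\big).$$
*Hence $d$ satisfies the triangle inequality on atomless variables, and $d(W,W')=0$ exactly when $R=R'$ almost surely.*

*Proof.* The ranks are uniform, and $\{W<v\}=\{R<\mathbb P(W<v)\}$ almost surely. So $d(W,W')$ is the supremum over $\rho,\rho'$ of
$$\min\{\mathbb P(R<\rho,\,R'\ge\rho'),\ \mathbb P(R\ge\rho,\,R'<\rho')\}.$$
For $\rho'=\rho$, both terms equal half the probability of the symmetric difference. Raising $\rho'$ can only decrease the first term, and lowering it can only decrease the second. ∎

**Lemma A.2.** *Under Assumption 4.1, $Y_s^A\approx Y_{s(\emptyset)}$ for all $s,A$. If Assumption 4.2 also holds, every $Y_s^A$ is atomless, recursion (1) is well defined, and $\theta_s^A=\varphi\circ F_{s(\emptyset)}$ for an increasing homeomorphism $\varphi$ of $[0,1]$ that depends on $s,A$.*

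*Proof.* We show that $Y_s^A\approx Y_{s(\emptyset)}^{[K]}$ by downward induction on the level. At level $K$, apply the first coordinate of Lemma 4.1 for $k=K,\dots,1$.

Now let $s$ have level $k-1$, and let $A\subseteq\{k,\dots,K\}$. If $k\notin A$, then $Y_s^A=Y^A_{(s,s)}$. If $k\in A$, then $Y_s^A\approx Y_{(s,s)}^{A\setminus\{k\}}$ by Lemma 4.1. This completes the induction. The case of level 0 and $A=\emptyset$ gives $Y_a\approx Y_a^{[K]}$, and the first claim follows. Equivalent laws have the same atoms, which gives atomlessness.

The continuous CDFs $F_a^A$ and $F_a$ belong to equivalent laws, so they are constant on the same intervals. Hence $F_a^A=\varphi\circ F_a$ for an increasing bijection $\varphi$ of $[0,1]$. Inductively, let $\theta_t^A=\varphi_1\circ F_{t(\emptyset)}$ and $\theta_t^{A\cup\{k\}}=\varphi_2\circ F_{t(\emptyset)}$. For any choice of inverse, (1) gives
$$\theta^A_{(s,t)}=\varphi_1\circ\varphi_2^{-1}\circ\theta_s^{A\cup\{k\}},$$
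which has the required form. ∎

**Lemma A.3.** *Suppose that Assumptions 4.1 and 4.2 hold. Taking maxima over level-$k$ assignments $s,s'$ and sets $A\subseteq\{k+1,\dots,K\}$, let*
$$\varepsilon_k=\max d\big(Y_s^A,Y_{s'}^A\big),\qquad e_k=\max\,\sup_y\big|\theta_s^A(y)-\mathbb P(Y_s^A<y)\big|.$$
*Then $\varepsilon_k+2e_k\le\psi^K(\varepsilon)$ for all $k$. Moreover, for $a\in\{x',x\}$, $R_a=F_a(Y_a)$, and every $s$ and $y$,*
$$\mathbb P\big(\{Y_s<y\}\,\triangle\,\{R_a<\theta_s(y)\}\big)\le2\psi^K(\varepsilon).\tag{7}$$

*Proof.* Put $u_k=\varepsilon_k+2e_k$, so that $u_0=\varepsilon$. Fix $k\ge1$ and $A\subseteq\{k+1,\dots,K\}$, and write $A'=A\cup\{k\}$.

By (6), $d(Y^A_{(s,t)},Y_t^A)\le\omega(\varepsilon_{k-1})$ for all level-$(k-1)$ assignments $s,t$. The triangle inequality along $Y^A_{(s,t)},\,Y_t^A,\,Y_{t'}^A,\,Y^A_{(s',t')}$ gives
$$\varepsilon_k\le\varepsilon_{k-1}+2\omega(\varepsilon_{k-1}).\tag{8}$$

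Next fix $s,t,y$, and choose $v$ with $\theta_t^{A'}(v)=\theta_s^{A'}(y)$. By (1), $\theta^A_{(s,t)}(y)=\theta_t^A(v)$. Consider
$$q_1=\mathbb P\big(Y_s^{A'}<y,\ Y_t^{A'}\ge v\big),\qquad q_2=\mathbb P\big(Y_s^{A'}\ge y,\ Y_t^{A'}<v\big).$$
We have $\min\{q_1,q_2\}\le\varepsilon_{k-1}$ and
$$|q_1-q_2|=\big|\mathbb P(Y_s^{A'}<y)-\mathbb P(Y_t^{A'}<v)\big|\le2e_{k-1}.$$
So $q_1,q_2\le u_{k-1}$. By (6), the two corresponding probabilities for the pair $(Y^A_{(s,t)},Y_t^A)$ lie in $[0,\omega(u_{k-1})]$. Their difference is $\mathbb P(Y^A_{(s,t)}<y)-\mathbb P(Y_t^A<v)$. Since $\mathbb P(Y_t^A<v)$ is within $e_{k-1}$ of $\theta_t^A(v)$,
$$e_k\le e_{k-1}+\omega(u_{k-1}).\tag{9}$$
Together, (8) and (9) give $u_k\le\psi(u_{k-1})$. As $\psi$ is nondecreasing and $\psi(u)\ge u$, we obtain $u_k\le\psi^K(\varepsilon)$.

For (7), let $s$ have level $k$, and put $\rho=\mathbb P(Y_s<y)$. The variable $Y_a$ is the outcome of a constant level-$k$ assignment. By Lemma A.1, $\{Y_s<y\}$ and $\{R_a<\rho\}$ differ on a set of probability at most $2\varepsilon_k$. Replacing $\rho$ by $\theta_s(y)$ adds at most $e_k$. Finally, $2\varepsilon_k+e_k\le2u_k$. ∎

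**Proof of Proposition 4.1.** Suppose that Assumption 4.3 holds. We show by downward induction on $k$ that $Y^A_{\ell_p^k}$ and $Y^A_{r_p^k}$ are comonotone for all $p\subseteq[k]$ and $A\subseteq\{k+1,\dots,K\}$. The case $k=K$ is the assumption.

Assume the claim at level $k$. Fix $A\subseteq\{k+1,\dots,K\}$ and $p\subseteq[k-1]$, with assignments $\ell,r$ and middle assignment $h$. The pairs $(Y_\ell^A,Y_h^A)$ and $(Y_h^A,Y_r^A)$ are comonotone. By Lemmas A.1 and A.2, so is $(Y_\ell^A,Y_r^A)$.

In order (I), apply Lemma 4.1 to the comonotone pair $(Y^A_{(r,\ell)},Y_\ell^A)$. In order (II), apply it to $(Y^A_{(\ell,r)},Y_r^A)$. In either case $Y_\ell^{A\cup\{k\}}$ and $Y_r^{A\cup\{k\}}$ are comonotone. This proves the claim at level $k-1$. At level 0 the claim is Assumption 4.3′.

Assumption 4.3′ says that $\varepsilon=0$. Lemma A.3 then gives $\varepsilon_K=0$. Every $Y_s$ equals the outcome of a level-$K$ assignment, so all $Y_s$ are pairwise comonotone. This in turn implies Assumption 4.3. ∎

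**Proof of Theorem 4.1.** By Proposition 4.1, $\varepsilon=0$, and hence $\psi^K(\varepsilon)=0$. Lemma A.3 gives $e_k=0$ for all $k$, and (7) gives the identity of events. The joint CDF follows because $R$ is uniform. ∎

**Proof of Theorem 4.2.** Substituting Theorem 4.1 into Definition 3.1 gives
$$E_p=\{\underline\theta_p\le R<\overline\theta_p\}\quad\text{almost surely}.$$
This proves (3). By Lemma A.1, $R=F_{x^e}(Y_{x^e})$ almost surely. Given $X=x^e$, both identities remain valid and $Y=Y_{x^e}$. This proves (4) and (B). Under the conditions of (A), $F_{x^e}(Y)$ is uniform on $[F_{x^e}(y^l),F_{x^e}(y^u)]$ given $\mathcal E$, which gives the stated formula. ∎

**Proof of Corollary 4.1.** The three conditions imply Assumptions 4.1–4.3 and the condition on $Y_{x^e}$. Theorem 4.2 and (2) therefore apply.

For (5), use (1) with $k=2$, $A=\emptyset$, $s=(x',x)$ and $t=(x',x')$. Here $\theta_t=F_{x'}$. By Theorem 4.1, $\theta^{\{2\}}_{(x',b)}$ is the CDF of $f_Y(x',M_b,Z_2,U_Y)$. This CDF is $H_b$, because $M_b$, $Z_2$ and $U_Y$ are independent. ∎

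**Proof of Corollary 4.2.** Replace the law of $U$ by the product of its marginals, and mark the resulting quantities with a star. Assumptions 4.1–4.3 depend only on null sets, so they still hold.

The CDFs $F_a^{A*}$ are given by (2), with the laws of $f_k(v,U_k)$ and $f_Y(v,U_Y)$ as kernels. These laws are observed in the stated interventions. Thus every $\theta_s^*$ is identified by (1).

Let $w=(F_{x'}^*)^{-1}(\theta_s^*(y))$. Under the product law, $\{Y_s<y\}$ and $\{Y_{x'}<w\}$ are nested and have equal probability, so they agree almost surely. They then agree almost surely under the original law. Hence $\theta_s(y)=F_{x'}(w)$, and $F_{x'}$ is observed in the intervention on $X$ alone. ∎

**Proof of Theorem 4.3.** At each level $k\ge1$, either $\ell_p^k$ duplicates $\ell_p^{k-1}$ or $r_p^k$ duplicates $r_p^{k-1}$. Since $Y_{(t,t)}=Y_t$ and $\theta_{(t,t)}=\theta_t$, the event $E_p$ involves at most $K+2$ distinct conditions. Applying (7) to each gives
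$$\mathbb P\big(E_p\,\triangle\,\{\underline\theta_p\le R_a<\overline\theta_p\}\big)\le2(K+2)\psi^K(\varepsilon).$$
This proves the bound for (3). For (4), take $a=x^e$ and condition on $\mathcal E$. The limit follows from $\psi(u)\to0$ as $u\downarrow0$. If the density ratios lie in $[1/\Lambda,\Lambda]$, then $\tau(\Lambda)=0$ and $\omega(u)\le\Lambda u$. ∎

**Proof of Theorem 4.4.** (1) Write $W=Y_{x',M_x,N_{x',M_{x'}}}$ and $W_b=f_Y(x',M_b,Z_2,U_Y)$. Lemma 4.1 does not use Assumption 4.2, and it gives $(W,Y_{x'})\approx(W_x,W_{x'})$. So $W_x$ and $W_{x'}$ are comonotone, with CDFs $H_x$ and $H_{x'}$.

Left continuity gives $H_{x'}(v)\le H_x(y)$, while $H_{x'}(w)>H_x(y)$ for $w>v$. Nested events are ordered by their probabilities. Letting $w\downarrow v$, we obtain
$$\{W_{x'}<v\}\subseteq\{W_x<y\}\subseteq\{W_{x'}\le v\}\quad\text{almost surely}.$$
The second inclusion is trivial if $v=\infty$. By equivalence, the same inclusions hold with $(W,Y_{x'})$ in place of $(W_x,W_{x'})$. Taking probabilities gives the stated interval, whose length is at most $\alpha$.

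The five threshold events in Definition 3.1 are nested, so (3) holds with the true CDFs in place of the $\theta_s$. Four of these CDFs have $b=b'$ and are identified. The remaining one, $\mathbb P(W<y)$, enters only the two paths through $M$, and (3) is 1-Lipschitz in it.

(2) Let $X\in\{0,1\}$ be randomized, with $x'=0$, $x=1$ and $y=1$. Both mediators are pairs of bits, $M=(S_M,J_M)$ and $N=(S_N,J_N)$. Fix $\eta\in(0,1/2)$ and a uniform bit $J$. For $\kappa\in\{0,1\}$, define a model with independent errors as follows.

- With probability $1-2\eta$, $M_a=(a,\ J+\kappa a\bmod2)$. With probability $\eta$ each, $M_a=(0,J)$ or $M_a=(1,J)$ for both values of $a$.
- With probability $1-\eta$, $N:=M$. Otherwise $N$ is an exogenous uniform pair of bits.
- With probability $\alpha$, $Y:=S_M\max\{S_N,\mathbb I(J_M=J_N)\}$. Otherwise $Y$ is an exogenous uniform variable on $(2,3)$.

The law of each $M_a$ does not depend on $\kappa$, and the other mechanisms are shared. So the two models have the same observational and interventional distributions. Condition (KT1) holds, and no atom of $Y_0$ exceeds $\alpha$.

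The counterfactual $Y_{a,M_b,N_{a',M_{b'}}}$ depends only on $(b,b')$, so we call it $Y_{bb'}$. The vector $(Y_{00},Y_{01},Y_{10},Y_{11})$ always equals $(0,0,0,1)$, $(0,0,1,1)$, or a constant vector with entry in $\{0,1\}\cup(2,3)$. These vectors form a chain, so all the counterfactuals are comonotone.

Finally, $\mathrm{PNS}^{\{1\}}$ is the probability of $(0,0,1,1)$. When the first alternative occurs in all three mechanisms, the vector is $(0,0,1-\kappa,1)$. On the complementary event, its law does not depend on $\kappa$. The two values therefore differ by $\alpha(1-2\eta)(1-\eta)$, which tends to $\alpha$ as $\eta\to0$. ∎

**Proof of Proposition 5.1.** Let $G$ be the countable group generated by the $T_p$. We prove the following claim by induction on $k$. For every family $(T_p)_{p\subseteq[k]}$ in $G$, there are $k$ countably valued mediators, with independent errors and positive conditional probabilities, and a $G$-valued function $\phi$ such that
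$$\phi(V_{r_p^k})=T_p\,\phi(V_{\ell_p^k})\quad\text{for all }p\subseteq[k].$$
For $k=0$, take $\phi(x')=\mathrm{id}$ and $\phi(x)=T_\emptyset$.

For the inductive step and $p\subseteq[k-1]$, put $T'_p=T_{p\cup\{k\}}T_p$ in order (I), and $T'_p=T_pT_{p\cup\{k\}}$ in order (II). Apply the hypothesis to $(T_p)_{p\subseteq[k-1]}$ and to $(T_p')_{p\subseteq[k-1]}$, using independent errors. Let $M^j$, $j<k$, be the pair formed by the two $j$-th mediators, and let $\phi_1,\phi_2$ be the two functions. Take a new error $U_k$ with full support on $G$, and set
$$f_k(v,U_k)=\phi_1(v)^{-1}\phi_2(v)\,U_k,\qquad\phi(v,m)=\phi_1(v)\,m.$$
Then
$$\phi(V_{(s,t)})=\phi_1(V_s)\,\phi_1(V_t)^{-1}\phi_2(V_t)\,U_k.$$
The arrow labelled $p$ changes $s$ from $\ell$ to $r$, so it multiplies this expression on the left by $T_p$. The two arrows together multiply it by $T_p'$. Hence the other arrow multiplies it by $T_{p\cup\{k\}}$, which proves the claim.

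At $k=K$, let $Y$ be the homeomorphism $\phi(X,M^1,\dots,M^K)$ evaluated at an independent standard normal $U_Y$, and randomize $X$. The required identities hold, and they imply Assumption 4.3. Positivity gives Assumption 4.1. Each $Y_a$ is a countable mixture of atomless laws, which gives Assumption 4.2. ∎

## Appendix B: Totally Ordered Outcomes

Let the outcome take values in a standard Borel space with a measurable total order $\prec$. Suppose that Assumptions 4.1 and 4.2 hold, and that $Y_{x^e}$ is atomless if there is evidence. Let $\nu$ be the average of the laws of $Y_{x'}$, $Y_x$ and, if present, $Y_{x^e}$. Define the nondecreasing function $h(z)=\nu(\{z':z'\prec z\})$.

Every level set $D$ of $h$ is $\nu$-null. Indeed, if $z_1\prec z_3$ lie in $D$, then the points between them form a null set. By Fubini's theorem, three independent draws from $\nu$ lie in $D$ in strictly increasing order with probability zero. Since $\nu$ is atomless, that probability is $\nu(D)^3/6$.

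Lemma 4.1 and the first claim of Lemma A.2 do not use the order. Hence the law of each $Y_s^A$ is absolutely continuous with respect to $\nu$. It follows that $h(Y_s^A)$ is atomless and that
$$\{Y_s^A\prec y\}=\{h(Y_s^A)<h(y)\}\quad\text{almost surely}.$$
The same holds for $Y_{x^e}$. Condition (KT4) for $Y$ implies (KT4) for $h(Y)$. Theorems 4.1 and 4.2 and their corollaries therefore apply to the real outcome $h(Y)$ with threshold $h(y)$, and they give the same PNS.
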